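# Learning Curves of Gaussian Mixtures: Decidable for Two Clusters, Undecidable for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-dimensional test error of a convex classifier on a given Gaussian mixture is known exactly. We ask whether this formula lets us describe all the learning curves that mixtures can produce, or decide which comparisons between losses hold for all mixtures. For generic covariances the answer has a sharp threshold in the number of clusters. With two clusters, a mixture of any dimension can be replaced by one of dimension $\mathrm{poly}(1/\varepsilon)$ with the same asymptotic learning curve up to $\varepsilon$, and both questions reduce to a finite computation. With three clusters, no computable function can take the place of $\mathrm{poly}(1/\varepsilon)$. Moreover, no algorithm decides whether a linear inequality between test errors holds for all three-cluster mixtures, even if it is promised to hold or fail by a given margin. These results concern binary classification with well-conditioned covariances, a ridge penalty and a fixed smooth loss, such as the logistic or the square loss. The proofs rest on a corresponding dichotomy for the spectra of linear combinations of two or three matrices.

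## 1 Introduction

One purpose of a solvable model is to settle a question for all data of a given kind at once. Classification of Gaussian clusters with a shared covariance is a good example. In high dimensions the data enter only through spectral measures, and this has led to general statements about the best loss and the best regularisation [1, 2, 3].

Loureiro, Sicuro, Gerbelot, Pacco, Krzakala and Zdeborová [4] obtained exact asymptotics for $K$ clusters with arbitrary covariances, and found that these reproduce learning curves of real data sets. For commuting covariances they reduced the formula to an average over a joint spectral density [4, Corollary 3]. Otherwise it still contains the full matrices, and class covariances of real data have no reason to commute. They also observed that surrogates with two clusters and with more clusters can give different curves for the same binary task [4, Appendix E].

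This leaves basic questions about the model open. What replaces the spectral density when the covariances do not commute? Which learning curves can $K$ clusters produce? Can the exact formula tell us whether a proposed comparison between two losses holds for every mixture? We show that for $K=2$ a pair of small matrices replaces the density, and the other two questions have algorithmic answers. For $K\ge3$ there is no effective replacement of any kind.

**Model definition.** A mixture $P=(\mu_k,\Sigma_k)_{k\in[K]}$ consists of $K\ge2$ Gaussian clusters $\mathcal N(\mu_k,\Sigma_k)$ in $\mathbb R^d$. Cluster $k$ carries a fixed label $y_k\in\{\pm1\}$ and contributes $\alpha_kd$ independent training points. The classifier is $x\mapsto\mathrm{sign}(w^\top x)$, where $w$ minimises

$$\sum_{i}\ell\Big(\frac{y^i\,w^\top x^i}{\sqrt d}\Big)+\frac\lambda2|w|^2 .\tag{1}$$

We call $\theta=(\alpha_1,\dots,\alpha_K,\lambda)$ a *setting* and write

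$$\alpha=\sum_k\alpha_k,\qquad \rho_k=\alpha_k/\alpha,\qquad \Theta_R=[1/R,R]^{K+1}\quad(R\ge2).\tag{2}$$

A test point comes from cluster $k$ with probability $\rho_k$. The *learning curve* is the asymptotic misclassification rate $\epsilon_g$, as a function of $\theta$.

Our **main contributions** are these.

**(C1)** For $K\ge3$, linear inequalities between test errors are undecidable, even with a gap (Theorem 1). The losses are fixed, and the input is only a list of settings and weights.

**(C2)** For $K=2$, every learning curve is reproduced to accuracy $\varepsilon$ by a mixture of dimension $\mathrm{poly}(1/\varepsilon)$, and the same problem is decidable (Theorem 2).

**(C3)** We determine how far the commuting case can be extended by allowing block-diagonal covariances. Blocks of polynomial size suffice for $K=2$, while no computable size suffices for $K=3$ (Corollary 3).

**(C4)** In Sec. 3 we show that commuting covariances already miss some two-cluster curves. We also show that no algorithm can tell whether a table of measured errors can be fitted by three clusters.

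**Relation to previous work.** Resolvents for mixtures with generic covariances were analysed in [5], and multiclass least squares in [6]. Since [4], Gaussian comparison methods have been extended to several covariances [7] and to matrix variables [8]. The asymptotics have also been extended to non-Gaussian data [9, 10]. These works compute the curve of a given distribution. We know of no earlier result on the computability of the set of all curves. Existence and uniqueness for related fixed-point equations are proved by convexity in [10, 11], and our Lemma 5 is a quantitative statement of the same kind.

Our source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen [12]. It is known to imply that suprema of general trace expressions over matrices of all sizes are uncomputable [13]. A linear classifier sees much less than general traces. What we add is that the spectra of linear combinations of three matrices suffice, that those of two do not, and that the test error reveals these spectra. Results in a similar spirit concern graph densities [14] and the spectral gap [15]. The undecidability of learnability in [16] is a set-theoretic independence result of a different nature.

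Two variables are known to be special in matrix analysis. Examples are the determinantal representations of Helton and Vinnikov [17], Kummert [18] and Grinshpan et al. [19], and Heinävaara's tracial joint spectral measures [20]. These results do not reduce the dimension. To do so we combine [19] with Hörmander's $L^2$ estimate [21]. The use of that estimate to build polynomials without zeros on a prescribed compact set follows Duval and Sibony [22]. The use of the reflected polynomial is classical [23].

## 2 Technical results

We work under two assumptions.

**(A1)** The loss $\ell:\mathbb R\to[0,\infty)$ satisfies $\ell'(0)<0$, and $\ell''$ is positive, bounded and Lipschitz. The functions $\ell,\ell',\ell''$ can be computed to any precision. Examples are $\log(1+e^{-h})$ and $\frac12(1-h)^2$.

**(A2)** $|\mu_k|\le1$ and $I\preceq\Sigma_k\preceq2I$. The set of all such mixtures, in all dimensions, is denoted $\mathcal M_K$.

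Let $\tau$ be the trace divided by the size of the matrix, let $\nu_k=y_k\mu_k$, and let $\xi\sim\mathcal N(0,1)$. Given $m_k\in\mathbb R$ and $q_k,V_k\ge0$, set $\omega_k=m_k+\sqrt{q_k}\,\xi$. Define $h_k$ and $f_k$ by $h_k=\omega_k+V_kf_k$ and $f_k=-\ell'(h_k)$, so that $h_k=\mathrm{Prox}_{V_k\ell}(\omega_k)$. For a scalar output, a ridge penalty and an intercept held at zero, the equations of [4] read

$$\hat m_k=\alpha_k\mathbb Ef_k,\qquad \hat q_k=\alpha_k\mathbb Ef_k^2,\qquad \hat V_k=\alpha_k\mathbb E\frac{\ell''(h_k)}{1+V_k\ell''(h_k)},\tag{3}$$

$$m_k=\nu_k^\top\bar w,\qquad q_k=\bar w^\top\Sigma_k\bar w+\sum_j\hat q_j\,\tau(\Sigma_kS\Sigma_jS),\qquad V_k=\tau(\Sigma_kS),\tag{4}$$

where $S=(\lambda I+\sum_k\hat V_k\Sigma_k)^{-1}$ and $\bar w=S\sum_k\hat m_k\nu_k$. By Lemma 5 below they have exactly one solution. With $H(x)=\mathbb P(\xi>x)$, put

$$\epsilon_g(P,\theta)=\sum_k\rho_k\,H\big(m_k/\sqrt{q_k}\big).\tag{5}$$

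By [4, Theorems 1 and 2], this is the asymptotic test error of (1) as $d\to\infty$. It also has an exact meaning for a mixture of small dimension. Indeed, the equations do not change when $(\mu_k,\Sigma_k)$ is replaced by $(\mu_k\otimes e_1,\Sigma_k\otimes I_j)$, so (5) is the limiting test error along this sequence as $j\to\infty$. Our proofs use only (3)–(5).

Fix two losses $\ell,\tilde\ell$ satisfying (A1), possibly equal. A *comparison* is a finite expression

$$\Delta(P)=c_0+\sum_ic_i\,\epsilon_g^{\ell}(P,\theta_i)-\sum_j\tilde c_j\,\epsilon_g^{\tilde\ell}(P,\tilde\theta_j),$$

with rational settings, rational $c_0$ and positive rational weights $c_i,\tilde c_j$. The inequality $\Delta\ge0$ bounds the advantage of one loss on one benchmark over the other loss on another. For $\tilde\ell=\ell$ it is an arbitrary linear inequality between points of a learning curve.

**Theorem 1 (Three clusters).** *Let $K\ge3$. From any Turing machine one can compute a comparison $\Delta$ such that:*

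- *if the machine does not halt, then $\Delta(P)\ge1$ for every $P\in\mathcal M_K$;*
- *if it halts, then $\Delta(P)\le-1$ for some $P\in\mathcal M_K$.*

*In particular, no algorithm distinguishes these two cases.*

**Theorem 2 (Two clusters).** *There is a constant $C$, depending only on $\ell$, with the following property. For every $\varepsilon\in(0,\frac12]$ and $P\in\mathcal M_2$, some $P'\in\mathcal M_2$ of dimension at most $\varepsilon^{-C}$ satisfies*

$$|\epsilon_g(P,\theta)-\epsilon_g(P',\theta)|\le\varepsilon\qquad\text{for all }\theta\in\Theta_{1/\varepsilon}.\tag{6}$$

*From $\varepsilon$ one can compute a finite list of mixtures that contains such a $P'$ for every $P$. Hence $\inf_{\mathcal M_2}\Delta$ can be computed to any precision, for every comparison $\Delta$.*

**The case of block-diagonal covariances.** Call a mixture *$N$-block* if, in some orthonormal basis, its covariances are block diagonal with common blocks of size at most $N$. The commuting case is $N=1$. Let $N_K(\varepsilon)$ be the least $N$ such that every $P\in\mathcal M_K$ satisfies (6) with some $N$-block $P'\in\mathcal M_K$.

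**Corollary 3.** *$N_K(\varepsilon)$ is finite for all $K$ and $\varepsilon$, and $N_2(\varepsilon)\le\varepsilon^{-C}$. For $K\ge3$, the function $n\mapsto N_K(1/n)$ has no computable upper bound. Moreover, for $K\ge3$ no algorithm produces from $\varepsilon$ a finite list of computable functions within Hausdorff distance $\varepsilon$ of the set of all learning curves, in the uniform norm on $\Theta_{1/\varepsilon}$.*

The last statement excludes every description of the curves that can be discretised with a known error, as a spectral density can.

Both theorems come from a statement about matrices. For a probability vector $\rho$ let $\Sigma_\rho=\sum_k\rho_k\Sigma_k$. Write $\mathrm{sp}(A)$ for the empirical spectral distribution of $A$, and $W_1$ for the Wasserstein distance. A *pencil functional* is a finite sum

$$F=\sum_i\tau\big(g_i(\Sigma_{\rho^i})\big),$$

where the $g_i$ are rational polynomials and the $\rho^i$ are rational probability vectors with positive entries.

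**Theorem 4 (Spectra of pencils).** *Consider tuples of real symmetric matrices with $I\preceq\Sigma_k\preceq2I$.*

*(a) For every pair $(\Sigma_1,\Sigma_2)$ and $\delta\in(0,1)$ there is a pair $(\Sigma'_1,\Sigma'_2)$ of size at most $C\delta^{-45}$ such that $W_1(\mathrm{sp}\,\Sigma_\rho,\mathrm{sp}\,\Sigma'_\rho)\le\delta$ for all $\rho$. Here $C$ is an absolute constant.*

*(b) Let $K\ge3$. From any Turing machine one can compute a pencil functional $F$ such that $F\ge2$ on all $K$-tuples if the machine does not halt, and $F<-2$ on some $K$-tuple if it halts.*

**Narrative of the proof.** The proofs are in Appendix A. The traces in (4) are derivatives of a log-determinant, so they depend only on the spectra of the $\Sigma_\rho$. Conversely, these spectra can be read from the test error. An error close to the smallest possible value forces the signed means onto a common eigenvector. The excess error at large sample size is then a linear statistic of $\mathrm{sp}\,\Sigma_\rho$.

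For two matrices of size $d$, we raise the determinant of the pencil to the fractional power $N/d$. We approximate the result by a polynomial of degree about $N$ with no zeros in a bidisc. In two variables, such a polynomial is again a determinant, now of size $O(N)$.

For three matrices, two can be forced to commute, and they divide the space into labelled blocks. The third stores arbitrarily many matrices between these blocks. This is enough to encode the strategies of the games in [12].

**Scope.** Theorem 1 is a worst-case statement. Its comparisons have very large weights, so they test the curves at very high, though explicitly known, precision. Evaluating (5) for a given mixture remains easy. We have not optimised the exponents, and we do not treat intercepts, vector outputs or other penalties.

## 3 Consequences for synthetic and measured learning curves

### 3.1 Commuting covariances are not enough

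Theorem 2 would be false if $P'$ had to have commuting covariances. Let $K=2$, $X=2\Sigma_1-3I$ and $Y=2\Sigma_2-3I$. In the polynomial $6(x^2+y^2-2)^2+2$, replace each monomial $x^ay^b$ by the average of $\tau$ over all words with $a$ letters $X$ and $b$ letters $Y$. This defines a pencil functional $F$ (see Appendix A.4), and $F\ge2$ whenever $X$ and $Y$ commute.

For the two real Pauli matrices, $x^2,y^2,x^4,y^4$ are replaced by $1$ and $x^2y^2$ by $\frac13$, so $F=-6$. The argument of Appendix A.5 turns $F$ into a comparison that is at least $1$ on all commuting mixtures and at most $-1$ on some $2$-block mixture. Thus test errors alone can certify that two covariances do not commute, in the manner of a Bell inequality.

### 3.2 Fitting measured errors

Suppose we are given rational settings $\theta_i$, measured errors $e_i$ and a tolerance $\delta$. We want to accept if some $P\in\mathcal M_K$ matches every $e_i$ within $\delta$, and to reject if none matches within $2\delta$. For $K=2$, Theorem 2 gives an algorithm.

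For $K\ge3$ there is none. Take $\Delta$ from Theorem 1 with $\tilde\ell=\ell$, and let $1/\delta$ be four times the sum of its weights. Run the supposed algorithm on all tables with entries in a $\delta$-grid of $[0,1]$. The machine halts exactly when some accepted table gives $\Delta$ a negative value.

### 3.3 A bounded range of settings

The proof of Theorem 1 uses large values of $\alpha$ and $\lambda$. For the square loss this can be avoided. Appendix B shows that the settings can then be taken in any prescribed rational box with non-empty interior, for example $[1,2]^{K+1}$. The negative statements of Corollary 3 and Sec. 3.2 then hold on that box as well.

# Appendix

## A Proof

Constants $C$ may depend on $K$ and on the losses, but never on the dimension. They can therefore be built into our algorithms. We write $\mathrm{poly}(R)$ for a bound of the form $CR^C$. We also write $\|A\|$ for the operator norm, $\|A\|_1=\tau|A|$ and $\|A\|_2^2=\tau(A^*A)$.

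### A.1 Required background

We use three external results.

**(B1) $\mathrm{MIP}^*=\mathrm{RE}$** ([12]; see [13] for the formulation with traces). From a Turing machine one can compute an integer $r$, a partition of $[r]$ into sets $I_x$, and rationals $c_{ij}\ge0$ with the following properties. Put $\mathrm{val}(M)=\sum_{i,j}c_{ij}\tau(M_iM_j)$.

- If the machine halts, then $\mathrm{val}(M)\ge\frac34$ for some orthogonal projection matrices $M_i$ with $\sum_{i\in I_x}M_i=I$ for all $x$.
- If it does not, then $\mathrm{val}(M)\le\frac12$ for all matrices $M_i\succeq0$ with $\sum_{i\in I_x}M_i\preceq I$ for all $x$.

Here $[r]$ is the set of question–answer pairs of the game in [12], and $c_{ij}$ is the probability of the two questions times the winning indicator. In the halting case the synchronous value of the game is $1$. In the other case its entangled value is at most $\frac12$. This value bounds $\mathrm{val}(M)$, as one sees by completing the $M_i$ to measurements and applying them and their transposes to a maximally entangled state.

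**(B2) Hörmander's estimate** [21, Theorem 4.4.2]. Let $\varphi$ be plurisubharmonic on $\mathbb C^2$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial v=g$ has a solution with

$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

**(B3) Determinantal representation** [19]. Let $p$ be a polynomial of bidegree $(n_1,n_2)$ with $p(0)=1$ and no zeros in the open unit bidisc. Then $p=\det(I-WZ)$, where $Z=z_1I_{n_1}\oplus z_2I_{n_2}$ and $\|W\|\le1$.

We also use Lidskii's inequality $W_1(\mathrm{sp}A,\mathrm{sp}A')\le\|A-A'\|_1$ for Hermitian matrices. Complex matrices can be made real by $A+iB\mapsto\left(\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right)$. This doubles the size and preserves products, adjoints and the spectral distributions of Hermitian matrices.

### A.2 Stability of the fixed point equations

Write $s=(m_k,q_k,V_k)_k$, and write (4) as $s=\mathcal F_P(\hat s)$.

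**Lemma 5.** *Let $P\in\mathcal M_K$ and $\theta\in\Theta_R$.*

*(a) Equations (3)–(4) have exactly one solution. All its entries are bounded by $\mathrm{poly}(R)$, and*

$$V_k\le2/\lambda,\qquad m_k^2\le q_k\le2\alpha\ell(0)/\lambda,\qquad q_k\ge1/\mathrm{poly}(R).$$

*(b) Let $s'$ be bounded by $\mathrm{poly}(R)$, with $q'_k>0$ and $V'_k\ge0$, and let $\hat s'$ be given by (3). If $|s'-\mathcal F_P(\hat s')|\le\delta\le1$, then (5) evaluated at $s'$ is within $\mathrm{poly}(R)\,\delta^{1/4}$ of $\epsilon_g(P,\theta)$.*

*Proof.* Take any $s,s'$, with $\hat s,\hat s'$ given by (3), and define

$$\Gamma(s,s')=\sum_k\Big(\hat m_km'_k-\hat V_k\sqrt{q_kq'_k}+\sqrt{\hat q_k\hat q'_k}\,V'_k\Big).$$

Use the same $\xi$ for $s$ and $s'$. Gaussian integration by parts gives $\alpha_k\mathbb E[f_k\xi]=-\hat V_k\sqrt{q_k}$. By Cauchy–Schwarz applied to $\mathbb E[f_kf_k']$,

$$\sum_k\alpha_k\mathbb E[f_kh'_k]\le\Gamma(s,s').\tag{7}$$

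Next take independent standard Gaussian vectors $z_k\in\mathbb R^d$ and put

$$w=\bar w+S\sum_k\sqrt{\hat q_k/d}\;\Sigma_k^{1/2}z_k.$$

Define $w'$ from $\hat s'$ with the same $z_k$. The entries of $s^+=\mathcal F_P(\hat s)$ satisfy

$$m_k^+=\mathbb E\,\nu_k^\top w,\qquad q_k^+=\mathbb E\,w^\top\Sigma_kw,\qquad\sqrt{\hat q_k}\,V_k^+=d^{-1/2}\,\mathbb E\,z_k^\top\Sigma_k^{1/2}w.\tag{8}$$

Let $\Gamma^+$ be $\Gamma$ with the unhatted variables replaced by those of $s^+$ and $s'^+$. Expand $\mathbb E[w'^\top S^{-1}w]$ using (8), and apply Cauchy–Schwarz to $\mathbb E[w'^\top\Sigma_kw]$. This gives

$$\lambda\,\mathbb E[w^\top w']\ge\Gamma^+(s,s').\tag{9}$$

Both (7) and (9) are equalities when $s=s'$.

*Bounds.* At a solution $\Gamma^+=\Gamma$. Since $-\ell'(h)h\le\ell(0)-\ell(h)\le\ell(0)$, we get

$$\lambda\mathbb E|w|^2=\sum_k\alpha_k\mathbb E[f_kh_k]\le\alpha\ell(0).$$

With (8) and (A2) this gives $m_k^2\le\mathbb E|w|^2\le q_k\le2\alpha\ell(0)/\lambda$. Clearly $V_k\le2/\lambda$. As $|f_k|\le|\ell'(\omega_k)|\le C(1+|\omega_k|)$, the hatted variables are bounded by $\mathrm{poly}(R)$. None of this uses a lower bound on the $\alpha_k$.

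For the lower bound on $q_k$, note that (4) gives $q_k\ge\hat q_k\tau(S^2)\ge\mathbb Ef_k^2/\mathrm{poly}(R)$. Also

$$|\ell'(0)|\le|f_k|+C|h_k|\le(1+CV_k)|f_k|+C|\omega_k|,$$

and $\mathbb E\omega_k^2\le2q_k$. Hence $|\ell'(0)|\le\mathrm{poly}(R)\sqrt{q_k}$.

*Existence.* Compose (4) with (3), and then with the radial retraction onto a large ball. Brouwer's theorem gives a fixed point $\hat s$ in this ball with $\hat q,\hat V\ge0$. It solves the equations with all $\alpha_k$ multiplied by some $t\in(0,1]$. By the bounds above it lies strictly inside the ball, so $t=1$.

*Stability.* Let $s$ be a solution and let $s'$ be as in (b). On all four pairs formed from $s$ and $s'$ we have $|\Gamma^+-\Gamma|\le\mathrm{poly}(R)\sqrt\delta$. Combining (7) and (9) for these pairs gives

$$\lambda\mathbb E|w-w'|^2\le\sum_k\alpha_k\mathbb E[(f_k-f'_k)(h_k-h'_k)]+\mathrm{poly}(R)\sqrt\delta.$$

The sum is non-positive because $\ell$ is convex. By (8), both $|m_k-m'_k|$ and $|\sqrt{q_k}-\sqrt{q'_k}|$ are at most $\mathrm{poly}(R)\delta^{1/4}$. The lower bound on $q_k$ now gives (b).

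*Uniqueness.* For $\delta=0$ we get $w=w'$. By (8), $m=m'$, $q=q'$ and $\hat q_kV_k^2=\hat q'_kV_k'^2$. The last identity says that $\mathbb E(h_k-\omega_k)^2=\mathbb E(h'_k-\omega_k)^2$. The distance $|\mathrm{Prox}_{V\ell}(\omega)-\omega|$ increases strictly with $V$ unless $\ell'(\omega)=0$, which happens for at most one $\omega$. Hence $V=V'$. ∎

We will use two consequences.

First, $\epsilon_g(P,\theta)$ is computable for rational data: one enumerates rational $s'$ until (b) applies.

Second, if $|\mathcal F_P-\mathcal F_{P'}|\le\delta$ at the solution for $P'$, then the two test errors differ by at most $\mathrm{poly}(R)\delta^{1/4}$. In particular, $\epsilon_g(\cdot,\theta)$ has a computable modulus of continuity, independent of the dimension, for the distance

$$\mathrm{dist}(P,P')=\max_k\big(|\mu_k-\mu'_k|+\|\Sigma_k-\Sigma'_k\|\big).$$

### A.3 Two matrices: proof of Theorem 4(a)

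All constants in this subsection are absolute. For $z\in\mathbb C^2$ let $\|z\|=\max(|z_1|,|z_2|)$. For a contraction $U$ on $\mathbb C^d\oplus\mathbb C^d$ and $\|z\|<1$, put

$$L_U(z)=\frac1d\mathrm{Tr}\log(I-UZ),\qquad Z=z_1I_d\oplus z_2I_d.$$

Differentiating along the segment between two contractions of the same size gives

$$|L_U(z)-L_{U'}(z)|\le\frac{2\|U-U'\|_1}{1-\|z\|}.\tag{10}$$

**Step 1: passing to the bidisc.** Let $B=[\Sigma_1^{1/2}\ \ \Sigma_2^{1/2}]$ and $G=B^*B$. Then $G$ has $d$ zero eigenvalues and $d$ eigenvalues in $[2,4]$. The matrix

$$U=-(I+iG)^{-1}(I-iG)$$

is unitary. Half of its eigenvalues equal $-1$. The other half lie on the image $\mathcal I$ of $[2,4]$, an arc at positive distance from $-1$.

The map $t_k=i(1-z_k)/(1+z_k)$ sends the disc onto the upper half-plane. With $T=t_1I\oplus t_2I$ we have

$$\det(I+t_1\Sigma_1+t_2\Sigma_2)=\det(I+GT),\qquad I+GT=(I+iG)(I-UZ)(I+Z)^{-1}.$$

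Taking logarithms and matching the branches at $z=0$ gives

$$\tau\log(I+t_1\Sigma_1+t_2\Sigma_2)=2\tau\log(I+iG)+L_U(z)-\sum_k\log(1+z_k).\tag{11}$$

**Step 2: a polynomial of low degree.** Let $1/\eta$ be a large integer and $N=\eta^{-3}$. The function $L(z)=L_U(e^{-4\eta}z)$ is holomorphic for $\|z\|<e^{4\eta}$. Its real part is the restriction of

$$u(z)=\frac1d\log|\det(I-e^{-4\eta}UZ)|,$$

which is plurisubharmonic on all of $\mathbb C^2$. Hadamard's inequality, applied to the columns, gives $u(z)\le\sum_k\log(1+|z_k|)$.

Choose a smooth $\chi$ equal to $1$ for $\|z\|\le e^{2\eta}$ and to $0$ for $\|z\|\ge e^{3\eta}$, with gradient at most $C/\eta$. Apply (B2) with

$$g=\bar\partial(\chi e^{NL}),\qquad\varphi=2Nu+2\eta N\sum_k\log^+(e^{-\eta}|z_k|).$$

On the support of $g$ we have $\varphi\ge2N\,\mathrm{Re}L+2\eta^2N$. Since $\eta^2N=1/\eta$, the solution $v$ satisfies

$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le C\eta^{-2}e^{-2/\eta}.\tag{12}$$

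The function $p=\chi e^{NL}-v$ is entire. By (12) and the bound on $u$, it is square integrable against the weight $\prod_k(1+|z_k|)^{-2(1+\eta)N-4}$. By Parseval's identity on tori, so is every monomial that occurs in $p$. Hence $p$ is a polynomial of degree at most $(1+\eta)N$, which is an integer, in each variable.

For $\|z\|<e^\eta$ we have $\varphi=2N\,\mathrm{Re}L$, and $ve^{-NL}=1-pe^{-NL}$ is holomorphic. The mean value inequality on bidiscs of radius $\eta$, together with (12), gives

$$|1-pe^{-NL}|\le C\eta^{-3}e^{-1/\eta}\le\tfrac12\qquad(\|z\|\le1).\tag{13}$$

In particular $p$ has no zeros in the closed unit bidisc.

**Step 3: a small unitary matrix.** Let $n=(1+\eta)N+1$ and

$$\tilde p(z)=(z_1z_2)^n\,\overline{p(1/\bar z_1,1/\bar z_2)}.$$

The polynomial $\tilde p$ is divisible by $z_1z_2$ and has the same modulus as $p$ on the torus. By the maximum principle, $|\tilde p/p|\le|z_1z_2|$ in the bidisc.

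Thus $(p+\tilde p)/p(0)$ has no zeros in the open bidisc. It equals $1$ at the origin and has bidegree $(n,n)$. Its coefficient of $(z_1z_2)^n$ has modulus one. By (B3) it equals $\det(I-WZ)$ for a contraction $W$ of size $2n$. That coefficient is $\det W$, so $W$ is unitary.

By (13) and the bound on $\tilde p/p$, we have $|nL_W-NL|\le C/(1-\|z\|)$. Applying (10) with $U'=e^{-4\eta}U$ and with $U'=0$, we conclude that

$$|L_W(z)-L_U(z)|\le\frac{C\eta}{1-\|z\|}.\tag{14}$$

**Step 4: correcting its spectrum.** We have $L_U(\zeta,\zeta)=-2\sum_{j\ge1}\tau(U^j)\zeta^j/j$. Cauchy's estimate at radius $j/(j+1)$ turns (14) into

$$|\tau(W^j)-\tau(U^j)|\le Cj^2\eta.$$

By convolution with the Jackson kernel, a $1$-Lipschitz function on the circle is within $C/J$ of a trigonometric polynomial of degree $J$ whose coefficients at $j\neq0$ are $O(1/|j|)$. Put $\kappa=\eta^{1/3}$ and $J=\lceil1/\kappa\rceil$. Then

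$$W_1(\mathrm{sp}\,W,\mathrm{sp}\,U)\le C(1/J+J^2\eta)\le C\kappa.$$

Keep the eigenvectors of $W$ and move each eigenvalue to a nearest point of $\{-1\}\cup\mathcal I$. This costs $O(\kappa)$ in $\|\cdot\|_1$, and the fraction of eigenvalues at $-1$ is then $\frac12+O(\kappa)$. Move a further fraction $O(\kappa)$ to make it exactly $\frac12$. The resulting unitary $U'$ satisfies $\|U'-W\|_1\le C\kappa$.

The matrix $U'$ comes, as in Step 1, from a Hermitian $G'$ with $n$ zero eigenvalues and $n$ eigenvalues in $[2,4]$. Write $G'=B'^*B'$, where $B'=[B'_1\ \ B'_2]$ has size $n\times2n$, and set $\Sigma'_k=B'_kB_k'^*$. Then $0\preceq\Sigma'_k\preceq4I$, and (11) holds for the primed matrices.

The first term on the right of (11) is a Lipschitz statistic of $\mathrm{sp}\,U$ on $\{-1\}\cup\mathcal I$. Together with (10) and (14), this gives

$$\big|\tau\log(I+t_1\Sigma_1+t_2\Sigma_2)-\tau\log(I+t_1\Sigma'_1+t_2\Sigma'_2)\big|\le\frac{C\kappa}{1-\|z\|}.\tag{15}$$

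**Step 5: returning to real spectra.** Let $\gamma=\kappa^{2/5}$, and first suppose $\rho_1,\rho_2\ge\gamma$. For $x\in[0,4]$ take $t_k=-\rho_k/(x+i\gamma)$. Then

$$1-|z_k|^2=\frac{4\rho_k\gamma}{x^2+(\gamma+\rho_k)^2}\ge\frac{\gamma^2}5.$$

Let $\sigma\sim\mathrm{sp}\,\Sigma_\rho$, and let $\mathsf c$ be an independent standard Cauchy variable. The imaginary part of the first term in (15) is

$$\pi\,\mathbb P(\sigma+\gamma\mathsf c>x)-\arg(x+i\gamma),$$

and likewise for the second term. The smoothed distribution functions therefore differ by at most $C\kappa/\gamma^2$ on $[0,4]$. Smoothing changes a distribution function in $L^1[0,4]$ by at most $\mathbb E\min(4,\gamma|\mathsf c|)\le C\sqrt\gamma$. Hence

$$W_1(\mathrm{sp}\,\Sigma_\rho,\mathrm{sp}\,\Sigma'_\rho)\le C(\sqrt\gamma+\kappa/\gamma^2)\le C\eta^{1/15}.\tag{16}$$

Both spectra are Lipschitz in $\rho$, so (16) extends to all $\rho$.

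Finally, clip the eigenvalues of each $\Sigma'_k$ to $[1,2]$. By (16) at the two endpoints, this changes $\Sigma'_k$ by $O(\eta^{1/15})$ in $\|\cdot\|_1$. By Lidskii's inequality, (16) persists with a larger constant. Make the matrices real and take $\eta$ of order $\delta^{15}$. Their size is $2n\le C\delta^{-45}$. ∎

### A.4 Three matrices: proof of Theorem 4(b)

The homogeneous polynomial $t\mapsto\tau[(\sum_kt_k\Sigma_k)^j]$ is determined by its values at finitely many rational interior points of the simplex. Its coefficients are therefore pencil functionals, computable by interpolation. By the binomial theorem, this remains true when each $\Sigma_k$ is replaced by a rational affine function of itself.

By telescoping, every pencil functional has a computable Lipschitz constant for the distance $\max_k\|\Sigma_k-\Sigma'_k\|_2$. Distances in this subsection refer to this metric.

Take $r$, $I_x$ and $c_{ij}$ from (B1). We use only the first three matrices, in the form

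$$X=r(\Sigma_1-I),\qquad Y=r^2(\Sigma_2-I),\qquad Z=r(2\Sigma_3-3I).$$

Their spectra range over $[0,r]$, $[0,r^2]$ and $[-r,r]$. Let $\mathcal B_0$ be the set of all such triples. We construct sets $\mathcal B_0\supset\mathcal B_1\supset\mathcal B_2\supset\mathcal B_3$ and pencil functionals $G_1,G_2,G_3$ with the following property, for a computable constant $C_r$.

$(*)$ *On $\mathcal B_{j-1}$, the functional $G_j$ is non-negative, and the distance to $\mathcal B_j$ is at most $C_r\sqrt{G_j}$.*

**Labelling the blocks.** Let $\mathcal B_1$ consist of the triples in which $X$ has spectrum in $\{0,\dots,r\}$ and $Y=X^2$. With $p(x)=\prod_{a=0}^r(x-a)$, put

$$G_1=\tau[p(X)^2]+\tau[(Y-X^2)^2].$$

The only mixed term is $\tau(X^2Y)$, which is one third of a coefficient of $\tau[(xX+yY)^3]$. So $G_1$ is a pencil functional. We have $|p(x)|\ge2^{-r}\mathrm{dist}(x,\{0,\dots,r\})$. Rounding the eigenvalues of $X$, and replacing $Y$ by the square of the result, therefore proves $(*)$ for $j=1$.

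**Reading the blocks.** On $\mathcal B_1$, let $E_0,\dots,E_r$ be the spectral projections of $X$. Put

$$D=I+xX+yY=\sum_ad_aE_a,\qquad d_a=1+ax+a^2y.$$

Consider the expansion

$$\tau\log(D+zZ)=\tau\log D-\sum_{j\ge1}\frac{(-z)^j}j\,\tau[(D^{-1}Z)^j].\tag{17}$$

Every Taylor coefficient of the left side in $(x,y,z)$ is a pencil functional. The coefficient of $z^2$ on the right is

$$-\frac12\sum_{a,b}\frac{\|E_aZE_b\|_2^2}{d_ad_b}.$$

The functions $1/(d_ad_b)$ with $a\le b$ are linearly independent. To see this, homogenise $d_a$ to $w+ax+a^2y$. Any three of these forms are independent, by Vandermonde's determinant. Multiplying a linear relation by $d_a^2$ and restricting to $d_a=0$ shows that the coefficient of $1/d_a^2$ vanishes. Then multiply by $d_ad_b$ and evaluate at a non-zero common zero of $d_a$ and $d_b$. No other form vanishes there, so the coefficient of $1/(d_ad_b)$ vanishes too.

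These functions have rational Taylor coefficients, and sufficiently long truncations remain independent. Gaussian elimination therefore yields pencil functionals that equal $\|E_aZE_b\|_2^2$ on $\mathcal B_1$.

Let $\mathcal B_2\subset\mathcal B_1$ be defined by $E_0ZE_0=0$ and $E_aZE_b=0$ for all $a,b\ge1$. Let $G_2$ be the sum of the functionals for these blocks. Deleting these blocks moves $Z$ by exactly $\sqrt{G_2}$ and does not increase $\|Z\|$. This proves $(*)$ for $j=2$.

**Storing a strategy.** On $\mathcal B_2$ define $M_i=E_0ZE_iZE_0\succeq0$ for $i\in[r]$. The coefficient of $z^4$ in (17) is now

$$-\frac12\sum_{i,j\ge1}\frac{\tau(M_iM_j)}{d_id_j}.$$

By the same elimination, each $\tau(M_iM_j)$ agrees on $\mathcal B_2$ with a computable pencil functional. So do $\tau(M_i)=\|E_0ZE_i\|_2^2$ and $\tau(E_0)$, the latter because $E_0$ is a polynomial in $X$. With $T_x=\sum_{i\in I_x}M_i$, we obtain pencil functionals that on $\mathcal B_2$ equal

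$$G_3=\sum_x\|T_x-E_0\|_2^2,\qquad F_3=\tfrac12\tau(E_0)-\sum_{i,j}c_{ij}\tau(M_iM_j).$$

Let $\mathcal B_3\subset\mathcal B_2$ be defined by $T_x\preceq E_0$ for all $x$. To reach it, multiply the block $E_0ZE_i$ on the left by $\max(T_x,1)^{-1/2}$ for each $i\in I_x$, and change the transposed block accordingly. The new $Z$ has norm at most $\sqrt r$. Its squared distance from the old one is

$$2\sum_x\tau\big[(T_x^{1/2}-I)_+^2\big]\le2G_3.$$

This proves $(*)$ for $j=3$.

**Adding the penalties.** Let $\gamma=1/(24(r+1))$. For $j=3,2,1$ in turn, let $\Lambda_j$ be a rational upper bound for $C_r$ times the Lipschitz constant of $F_j$, and put

$$F_{j-1}=F_j+\frac{\Lambda_j^2}{4\gamma}\,G_j.$$

We have $\Lambda_j\sqrt{G_j}\le\gamma+\Lambda_j^2G_j/(4\gamma)$. So $(*)$ gives $\inf_{\mathcal B_{j-1}}F_{j-1}\ge\inf_{\mathcal B_j}F_j-\gamma$.

Suppose the machine does not halt. Applying (B1) on the range of $E_0$ gives $F_3\ge0$ on $\mathcal B_3$. Hence $F_0\ge-3\gamma$ on all triples.

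Suppose it halts, and take real projections $M_i$ as in (B1). Let $X=\mathrm{diag}(0,\dots,r)\otimes I$ and $Y=X^2$. Let $Z$ have $M_i$ in its blocks $(0,i)$ and $(i,0)$, and zeros elsewhere. This triple lies in $\mathcal B_3$ and all three penalties vanish on it. Hence

$$F_0\le\frac{\frac12-\frac34}{r+1}=-6\gamma.$$

The functional $F=2F_0/\gamma+8$ has the required properties. ∎

### A.5 Proof of Theorem 1

In this subsection $K\ge2$ is arbitrary. Call a mixture *aligned* if there is a unit vector $u$ with $\nu_k=u$ and $\Sigma_ku=u$ for all $k$.

For $\sigma>0$, let $a_\sigma$ minimise

$$J(a)=\tfrac12a^2+\sigma\,\mathbb E\,\ell\big(a(1+\xi)\big).$$

Since $J'(0)=\sigma\ell'(0)<0$, we have $a_\sigma>0$. Define

$$A_\sigma=\mathbb E\,\ell''(a_\sigma(1+\xi)),\qquad B_\sigma=\mathbb E\,\ell'(a_\sigma(1+\xi))^2,\qquad\psi_\sigma(x)=\frac{\sigma B_\sigma}{2\sqrt{2\pi e}\,a_\sigma^2}\,\frac{x^2}{(1+\sigma A_\sigma x)^2}.$$

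The numbers $a_\sigma,A_\sigma,B_\sigma$ are positive, computable and continuous in $\sigma$.

**Lemma 6.** *Let $\rho$ be a positive probability vector and $\alpha_k=\lambda\sigma\rho_k$. For every aligned $P$ and all sufficiently large $\lambda$,*

$$\lambda\big(\epsilon_g(P,\theta)-H(1)\big)=\tau\,\psi_\sigma(\Sigma_\rho)+O(\lambda^{-1/2}).$$

*The threshold on $\lambda$ and the implied constant are computable from $\sigma$ and do not depend on $P$.*

*Proof.* Alignment gives $\bar w=au$, where

$$a\Big(\lambda+\sum_k\hat V_k\Big)=\sum_k\hat m_k.\tag{18}$$

Thus $m_k=a$ and $q_k=a^2+\eta_k$, with $\eta_k=\sum_j\hat q_j\tau(\Sigma_kS\Sigma_jS)$.

Lemma 5 gives $q_k=O(1)$ and $V_k=O(1/\lambda)$. Hence $\hat q_k=O(\lambda)$ and $\eta_k=O(1/\lambda)$. It follows that $h_k$ is within $O(\lambda^{-1/2})$ in $L^2$ of $a+|a|\xi$, which has the law of $a(1+\xi)$. Up to errors $O(\lambda^{-1/2})$, the ratios $\hat m_k/\alpha_k$, $\hat q_k/\alpha_k$ and $\hat V_k/\alpha_k$ are therefore the expectations of $-\ell'$, $\ell'^2$ and $\ell''$ at $a(1+\xi)$.

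After Gaussian integration by parts, (18) reads $J'(a)=O(\lambda^{-1/2})$. Since $J''\ge1$, we get $a=a_\sigma+O(\lambda^{-1/2})$. Consequently $\lambda S=(I+\sigma A_\sigma\Sigma_\rho)^{-1}+O(\lambda^{-1/2})$ in operator norm, and

$$\lambda\sum_k\rho_k\eta_k=\sigma B_\sigma\,\tau\big[\Sigma_\rho^2(I+\sigma A_\sigma\Sigma_\rho)^{-2}\big]+O(\lambda^{-1/2}).$$

For large $\lambda$ we have $a\ge a_\sigma/2$, and

$$H\Big(\frac a{\sqrt{a^2+\eta_k}}\Big)=H(1)+\frac{\eta_k}{2\sqrt{2\pi e}\,a^2}+O(\lambda^{-2}).$$

Averaging over $k$ with weights $\rho_k$ proves the lemma. ∎

**Lemma 7.** *Every $P\in\mathcal M_K$ satisfies $\epsilon_g\ge H(1)$ at every setting. Suppose $\epsilon_g\le H(1)+\delta$ at some setting with equal $\alpha_k$, where $\delta\le1/C$. Then $\mathrm{dist}(P,P')\le C\sqrt\delta$ for some aligned $P'\in\mathcal M_K$. The constant does not depend on the setting.*

*Proof.* Since $m_k^2\le q_k$, each term $H(m_k/\sqrt{q_k})$ is at least $H(1)$. Under the hypothesis each term is also at most $H(1)+K\delta$, so $m_k/\sqrt{q_k}\ge1-C\delta$.

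Let $u=\bar w/|\bar w|$. By (4),

$$1\ge\nu_k^\top u\ge(1-C\delta)\sqrt{u^\top\Sigma_ku}\ge1-C\delta.$$

Hence $|\nu_k-u|^2\le C\delta$. Also $|(\Sigma_k-I)u|^2\le u^\top(\Sigma_k-I)u\le C\delta$. With $\Pi=I-uu^\top$, take $\nu'_k=u$ and $\Sigma'_k=I+\Pi(\Sigma_k-I)\Pi$. ∎

**Lemma 8.** *From a pencil functional $F$ one can compute a comparison $\Delta$ such that $\Delta\ge F-1$ on $\mathcal M_K$, and $\Delta\le F+1$ on aligned mixtures.*

*Proof.* The map $\sigma\mapsto\sigma A_\sigma$ is continuous and positive, and it tends to $0$ with $\sigma$. For both losses its range therefore contains a common interval $(0,\beta_0)$.

The functions $x^2/(1+\beta x)^2$ with $0<\beta<\beta_0$ span a dense subspace of $C[1,2]$. Indeed, expanding in $\beta$ shows that a measure annihilating them annihilates $x^j$ for all $j\ge2$, so it is zero. Each of these functions is a uniform limit of positive multiples of the $\psi_\sigma$ with $\sigma$ rational, for either loss. Hence every polynomial can be approximated uniformly on $[1,2]$ by sums

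$$\sum_ib_i\psi^{\ell}_{\sigma_i}-\sum_j\tilde b_j\psi^{\tilde\ell}_{\tilde\sigma_j}$$

with positive rational parameters. A sum achieving a given accuracy can be found by exhaustive search.

Do this for each polynomial in $F$. Then apply Lemma 6 with a large rational $\lambda$, and round the constant term. We obtain a comparison $\Delta_0$ with $|\Delta_0-F|\le\frac14$ on aligned mixtures.

The function $\Delta_0-F$ has a computable rational bound $M$ on $\mathcal M_K$. By Appendix A.2 it also has a computable modulus of continuity. Lemma 7 therefore gives a computable rational $\delta>0$ with the following property: if $\epsilon_g^\ell\le H(1)+\delta$ at any setting with equal $\alpha_k$, then $\Delta_0\ge F-\frac12$. Put

$$\Delta=\Delta_0+\frac M\delta\big(\epsilon_g^\ell(P,\theta_0)-H(1)\big),\qquad\theta_0=(\lambda_0,\dots,\lambda_0).$$

The added term is non-negative, and it exceeds $M$ whenever $\Delta_0<F-\frac12$. So $\Delta\ge F-\frac12$ on all of $\mathcal M_K$, whatever the value of $\lambda_0$.

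By Lemma 6 we can choose $\lambda_0$ so large that the added term is at most $\frac14$ on aligned mixtures. Finally, round the constant term to a rational within $\frac14$. ∎

To prove Theorem 1, apply Lemma 8 to the functional of Theorem 4(b). If the machine does not halt, then $\Delta\ge F-1\ge1$ on $\mathcal M_K$.

If it halts, take a tuple with $F<-2$. Form the aligned mixture with covariances $1\oplus\Sigma_k\oplus\dots\oplus\Sigma_k$ and means $y_ke_1$. With enough copies it still has $F<-2$, so $\Delta\le-1$. ∎

### A.6 Proof of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Fix $P\in\mathcal M_2$ and $\delta\in(0,1)$. Put $R=1/\varepsilon$ and $J=\lceil\log_2(1/\delta)\rceil$.

Let $\mathcal K$ be the span of all products of at most $J$ covariances applied to $\mu_1$ or $\mu_2$. Its dimension is at most $2^{J+2}\le8/\delta$. Let $\Sigma^0_k$ be the compression of $\Sigma_k$ to $\mathcal K$, and take $\Sigma'_k$ from Theorem 4(a).

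Define $P'$ by the covariances $\Sigma_k^0\oplus\Sigma'_k\oplus\dots\oplus\Sigma'_k$, with $\lceil8/\delta^2\rceil$ copies of $\Sigma'_k$, and place the means $\mu_k$ in the first block. Then $P'\in\mathcal M_2$ has dimension $O(\delta^{-47})$. For every $\rho$, the spectra of $\Sigma_\rho$ for $P$ and $P'$ are within $2\delta$ in $W_1$. We now compare $\mathcal F_P$ and $\mathcal F_{P'}$ at arguments bounded by $\mathrm{poly}(R)$.

*Traces.* The traces in (4) are, up to sign, the first and second derivatives of

$$\hat V\mapsto\tau\log(\lambda I+\hat V_1\Sigma_1+\hat V_2\Sigma_2).$$

The function $x\mapsto\log(\lambda+vx)$ is $1$-Lipschitz on $[1,2]$ for every $v\ge0$. So the versions of this map for $P$ and $P'$ differ by at most $2\delta$ on the whole positive quadrant. Their derivatives of orders two and three are bounded there by $\mathrm{poly}(R)$. Forward differences with step $\delta^{1/3}$ show that the traces differ by at most $\mathrm{poly}(R)\delta^{1/3}$.

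*Means.* With $c=\lambda+2(\hat V_1+\hat V_2)$ we have

$$S=c^{-1}\sum_{j\ge0}(I-S^{-1}/c)^j,\qquad\|I-S^{-1}/c\|\le\tfrac12.$$

Applied to $\nu_k$, the terms with $j\le J$ give the same vectors of $\mathcal K$ for $P$ and for $P'$. The remaining terms have total norm at most $\delta/\lambda$. The quadratic forms of $\Sigma_k$ and $\Sigma^0_k$ agree on $\mathcal K$. So $\nu_k^\top\bar w$ and $\bar w^\top\Sigma_k\bar w$ change by at most $\mathrm{poly}(R)\delta$.

By Lemma 5, the two learning curves differ by at most $\mathrm{poly}(R)\delta^{1/12}$ on $\Theta_R$. Taking $\delta$ to be a large power of $\varepsilon$ proves (6).

For the finite list, apply this result with $\varepsilon/2$. Then take a sufficiently fine rational net of $\mathcal M_2$ in each of the finitely many dimensions allowed. By Appendix A.2, both the required mesh and the curves of the listed mixtures are computable. The construction depends on the loss only through constants, so one list serves for both $\ell$ and $\tilde\ell$. ∎

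**Proof of Corollary 3.** As functions of $(\hat s,\lambda)$ on the relevant compact set, the maps $\mathcal F_P$ are bounded and Lipschitz, uniformly in $P$. By the Arzelà–Ascoli theorem and Lemma 5, finitely many mixtures approximate all others in the sense of (6). Their largest dimension bounds $N_K(\varepsilon)$. The bound for $K=2$ is Theorem 2.

Let $K\ge3$ and suppose that $N_K$ had a computable upper bound. Given a machine, compute $F$ and $\Delta$ as in Appendix A.5, with $\tilde\ell=\ell$. Choose an integer $n$ that exceeds the sum of the weights of $\Delta$ and such that $\Theta_n$ contains its settings. Compute $N\ge N_K(1/n)$.

If the machine halts, some $N$-block mixture has $\Delta\le0$, and hence $F\le1$ by Lemma 8. The value of $F$ is a weighted average of its values on the blocks. So $F\le1$ on some tuple of size at most $N$. If the machine does not halt, then $F\ge2$ on all tuples. A grid search over tuples of size at most $N$ would thus decide the halting problem.

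Similarly, a finite list within Hausdorff distance $1/(2n)$ of the set of curves would determine $\inf\Delta$ to within $\frac12$. This contradicts Theorem 1. ∎

## B The square loss on a fixed box

We prove the claim of Sec. 3.3. For $\ell(h)=\frac12(1-h)^2$, equation (3) gives

$$\hat V_k=\frac{\alpha_k}{1+V_k},\qquad\hat m_k=\hat V_k(1-m_k),\qquad\hat q_k=\frac{\hat V_k^2}{\alpha_k}\big((1-m_k)^2+q_k\big).$$

So $\hat V$ solves the closed system $1+\tau(\Sigma_kS)-\alpha_k/\hat V_k=0$, and $\hat V_k\ge1/\mathrm{poly}(R)$ on $\Theta_R$. The Jacobian of this system is

$$\mathsf J_{kj}=\delta_{kj}\,\alpha_k/\hat V_k^2-\tau(\Sigma_kS\Sigma_jS).$$

Its off-diagonal entries are non-positive, and $(\mathsf J\hat V)_k=1+\lambda\tau(\Sigma_kS^2)\ge1$. Thus $\mathsf J\,\mathrm{diag}(\hat V)$ is diagonally dominant with margin at least one, and $\|\mathsf J^{-1}\|\le\mathrm{poly}(R)$.

The other unknowns are explicit:

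$$\bar w=\Big(S^{-1}+\sum_k\hat V_k\nu_k\nu_k^\top\Big)^{-1}\sum_k\hat V_k\nu_k,\qquad\hat q=\mathsf J^{-1}\big((1-m_k)^2+\bar w^\top\Sigma_k\bar w\big)_k.$$

Recall that $q_k\ge1/\mathrm{poly}(R)$ and $|m_k|\le\sqrt{q_k}$. By the holomorphic implicit function theorem, $\epsilon_g(P,\cdot)$ extends to a complex ball of radius $\varrho=1/\mathrm{poly}(R)$ around each point of $\Theta_R$, with modulus at most $2$. The radius does not depend on $P$.

Now fix a rational setting $\theta$, and choose $R$ so that $\Theta_R$ contains both $\theta$ and the prescribed box. Join a rational interior point of the box to $\theta$ by a segment. Cut the segment into equal pieces of length at most $\varrho/4$, short enough that the first lies in the box.

By Cauchy's estimate, the $J$-th derivative of $\epsilon_g$ along the segment is at most $2\,J!\,\varrho^{-J}$. Lagrange interpolation at $J$ rational nodes of one piece therefore predicts any value on the next piece to within $2^{1-J}$. We work backwards from $\theta$, choosing $J$ at each stage in view of the coefficients already obtained. This expresses $\epsilon_g(P,\theta)$, to any desired accuracy and uniformly in $P$, as a computable rational combination of values in the box.

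Apply this to each term of $2\Delta$, where $\Delta$ comes from Theorem 1 with $\tilde\ell=\ell$, keeping the total error below $1$. The resulting comparison satisfies Theorem 1 and has all its settings in the box. ∎
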